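# A Short Proof of the Error Bound for Variance-Reduced Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

SAGA-LD and SVRG-LD are stochastic Langevin samplers that reuse old gradients to reduce minibatch noise. Dubey et al. bounded their mean squared error by combining a general theorem on stochastic gradient MCMC with an analysis, for each sampler, of how stale the stored gradients become. We give a short proof that needs neither ingredient. It uses two properties of the gradient estimate, that it is bounded and conditionally unbiased, and it consists of one telescoping sum and two brief lemmas. The proof treats both samplers at once and adds no assumption. It also gives a stronger bound, in which the term for gradient noise is absent.

## 1 Introduction

Langevin methods sample from a posterior by following the gradient of its log density while adding Gaussian noise. On large datasets the gradient is expensive, so stochastic gradient Langevin dynamics (SGLD) [14] estimates it from a minibatch. Dubey et al. [7] replaced this estimate with the SAGA [6] and SVRG [8] estimates. Their main theorem bounds the mean squared error (MSE) of time averages along the resulting non-Markovian iterates.

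The proof in [7] has two layers. The first is an inequality of Chen, Ding and Carin [3], which bounds the MSE in terms of the variance of the gradient estimate. The second bounds this variance by tracking how far the sampler has moved since each stored gradient was computed. The same route is used for Hamiltonian samplers in [9]. Other analyses work under different hypotheses: [2] proves Wasserstein bounds for strongly log-concave targets, and [10] bounds the MSE of underdamped samplers for such targets through a discrete Poisson equation.

The closest precursor of our argument is the Poisson equation method of Mattingly, Stuart and Tretyakov [11], from which we take the telescoping sum. Vollmer, Zygalakis and Teh [13] used it to show that $T$ steps of SGLD with step size $h$ have MSE $O(1/(Th)+h^2)$; see also [15]. It was remarked in [3] that gradient noise of bounded variance leaves this rate unchanged, and [4] questioned whether the bound of [7] improves on that for SGLD.

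These works suggest that the second layer is unnecessary. The obstacle to a direct proof is regularity. The standard expansion uses four derivatives of the Poisson solution, whereas [7] assumes three. We avoid the fourth derivative by modifying the Poisson solution so that the Gaussian part of each step is computed exactly.

**Main Contributions:** We prove the MSE bounds of [7] from their stated assumptions, without citing any convergence theorem or estimating the staleness of any gradient. The proof applies to every bounded, conditionally unbiased gradient estimate, and makes explicit how the bound on that estimate enters the error.

## 2 Preliminaries

Given data $x_1,\dots,x_N$ and a parameter $\theta\in\mathbb R^d$, write $g_0(\theta)=\nabla\log p(\theta)$ and $g_i(\theta)=\nabla\log p(x_i|\theta)$. The Langevin diffusion for the posterior $\rho$ has drift and generator

$$
b=\frac12\sum_{i=0}^N g_i,\qquad \mathcal L=b\cdot\nabla+\frac12\Delta .
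$$

(This is the generator of the diffusion in [7, Equation 2]. Its drift coefficient is misprinted in Equation 3 there.) For a smooth test function $\phi$, let $\bar\phi=\int\phi\,d\rho$, and let $\psi$ solve the Poisson equation $\mathcal L\psi=\phi-\bar\phi$.

We consider samplers that start at a fixed $\theta_0$ and take the steps

$$
\theta_{t+1}=\theta_t+hG_t+\sqrt h\,\xi_t . \tag{1}
$$

At step $t$ we draw a minibatch $I_t$ of $n$ indices, uniformly with replacement. We compute $G_t$ from $I_t$ and the past, and then draw an independent standard normal vector $\xi_t$. The estimate of $\bar\phi$ is $\hat\phi=\frac1T\sum_{t=0}^{T-1}\phi(\theta_t)$.

We write $\mathbb E_t$ for integration over the draws at steps $t,t+1,\dots$, with all earlier draws held fixed. We also write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$.

## 3 Variance-Reduced Langevin Dynamics

Both samplers of [7] have the form (1), with

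$$
2G_t=g_0(\theta_t)+\frac Nn\sum_{i\in I_t}\big(g_i(\theta_t)-g_i(\alpha_t^i)\big)+\sum_{i=1}^N g_i(\alpha_t^i). \tag{2}
$$

They differ in the reference points $\alpha^i_t$, whose typical age we denote by $\tau$.

### 3.1 SAGA-LD

Here $\alpha_t^i=\theta_j$, where $j<t$ is the last step with $i\in I_j$. If there is no such step, $\alpha^i_t=\theta_0$. We set $\tau=N/n$.

### 3.2 SVRG-LD

Here all reference points are refreshed together every $m$ steps, so $\alpha_t^i=\theta_{m\lfloor t/m\rfloor}$. We set $\tau=m$.

## 4 Analysis

We use the following assumptions from [7].

**[A1]** There are a function $\Gamma$ and constants $C_k,p_k>0$ such that $\|\mathcal D^k\psi\|\le C_k\Gamma^{p_k}$ for $k=0,1,2,3$. For $0<p\le\max_k 2p_k$, we have $\sup_t\mathbb E\,\Gamma^p(\theta_t)<\infty$ and, for some constant $\kappa$,

$$
\Gamma^p(s\theta+(1-s)\theta')\le\kappa\big(\Gamma^p(\theta)+\Gamma^p(\theta')\big)\qquad\text{for all }\theta,\theta'\text{ and }s\in(0,1).
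$$

As is implicit in [3, 7], the moment bound is uniform over the step sizes under consideration.

**[A2]** We have $|g_i|\le\sigma$ for $0\le i\le N$, and $g_1,\dots,g_N$ are $L$-Lipschitz.

Assumption [A2] of [7] also has a condition on the gradient noise paired with $\nabla\psi$, which we do not need. The result to be proved is the following.

**Theorem 1** ([7, Theorems 2 and 3]). *Assume [A1] and [A2]. There is a constant $C$, independent of $(T,h)$, such that SAGA-LD (with $\tau=N/n$) and SVRG-LD (with $\tau=m$) satisfy*

$$
\mathbb E(\hat\phi-\bar\phi)^2\le C\left(\frac{N^2\min\{\sigma^2,\ \tau^2(L^2h^2\sigma^2+hd)\}}{nT}+\frac1{Th}+h^2\right). \tag{3}
$$

We obtain it from a stronger statement. Put $W=\sum_{k=0}^3C_k\Gamma^{p_k}$. Then [A1] gives

$$
\|\mathcal D^k\psi\|\le W\quad(k\le3),\qquad W(x)\le\kappa\big(W(x+w)+W(x-w)\big)\quad\text{for all }x,w. \tag{4}
$$

Let $M=\sup_t\max\{\|W(\theta_t)\|_2,\ \|\phi(\theta_t)-\bar\phi\|_2\}$.

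**Theorem 2.** *Suppose that a sampler of the form (1) satisfies [A1] and, for some $B\ge1$,*

$$
\mathbb E_tG_t=b(\theta_t),\qquad |G_t|\le B. \tag{5}
$$

*Then, with $c$ depending only on $d$ and $\kappa$,*

$$
\mathbb E(\hat\phi-\bar\phi)^2\le cM^2\left(\frac1{Th}+B^4h^2\right). \tag{6}
$$

*Proof of Theorem 1 from Theorem 2.* The reference points are fixed before $I_t$ is drawn, so (2) gives $\mathbb E_tG_t=b(\theta_t)$. By [A2], $|G_t|\le(3N+1)\sigma/2\le 2N\sigma$. Thus (5) holds with $B=\max\{1,2N\sigma\}$. Since $|\phi-\bar\phi|=|\mathcal L\psi|\le(B+d)W$, assumption [A1] bounds $M$ independently of $(T,h)$. The first term of (3) is nonnegative, so (6) implies (3). ∎

The first term of (3) has not been hidden in a large constant. Up to an absolute factor, our $B$ is the bound that [A2] gives for the exact drift. Moreover, (6) is nontrivial only when $4hB^2\le1$, and in that range the first term in the parentheses of (3) is at most $N^2\sigma^2/T\le1/(16Th)$.

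Our $C$ depends on $N$, as does that of [7]: the proof there yields $L^2(N^2h^2\sigma^2+hd)$ inside the minimum and absorbs the extra factors into $C$. In fact, $C$ cannot depend only on $d$ and the constants in [A1] and [A2].¹

Neither theorem requires an estimate of the gradient variance. Because that estimate is of independent interest in [7], we include a brief proof of it for both samplers.

**Proposition 3.** *Assume [A2] and $n\le N$. Then both samplers satisfy*

$$
\mathbb E\,|2G_t-2b(\theta_t)|^2\le\frac{N^2}n\min\big\{4\sigma^2,\ L^2(72\,\tau^2N^2h^2\sigma^2+6\,\tau hd)\big\}.
$$

Up to absolute constants, this is the estimate in the appendix of [7], with $\tau^2hd$ improved to $\tau hd$. Proofs of Theorem 2 and Proposition 3 are given in the appendix.

## 5 Discussion and Future Work

The MSE bound for SAGA-LD and SVRG-LD follows from boundedness and conditional unbiasedness of the gradient estimate. If one grants the inequality of [3], as [7] does, this takes one line: the variance is bounded, and $1/T\le 1/(Th)+h^2$. Appendices A and C serve entirely to replace that inequality. Its derivation in [3] starts from an assumed one-step expansion with remainder $O(h^2)$, while Taylor's formula with three derivatives gives only $O(h^{3/2})$. Equation (10) below supplies an $O(h^2)$ remainder under [A1] as stated.

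Theorem 2 also covers SGLD, so (3) by itself does not separate the variance-reduced samplers from SGLD. A separation must look inside the coefficient of $h^2$, where gradient variance contributes to the bias [13]. It would be interesting to use the same modification of $\psi$ to identify that coefficient under weak smoothness, and to allow unbounded gradients.

## Footnotes

¹ Take $d=1$, with the prior and every likelihood factor proportional to $1/\cosh\theta$. Let $\psi=\sin$ and $\phi=\mathcal L\psi$, so that $\bar\phi=0$. The assumptions hold with $\Gamma\equiv1$ and all constants equal to $1$. For $\theta_0=\pi$, $T=h=1$ and $n=N$, the left side of (3) is $(N+1)^2\tanh^2(\pi)/4$ and the right side is $C(N+2)$.

# Appendix

Section A proves Theorem 2, using the two lemmas of Section C. Section B is not needed for either theorem. Throughout, $c$ and the constants in $O(\cdot)$ depend only on $d$ and $\kappa$.

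## A Proof of Theorem 2

The triangle inequality gives $\|\hat\phi-\bar\phi\|_2\le M$, which proves (6) if $Th<1$ or $4hB^2>1$. We therefore assume $Th\ge1$ and $4hB^2\le1$. In particular, $h\le 1$ and $|hG_t|\le\sqrt h$.

Lemma 1 provides random variables $Y_t$, determined before step $t$, such that

$$
\|Y_t\|_2\le M,\qquad W(\theta_t+\sqrt h\,z)\le cY_te^{2|z|}\quad\text{for all }z.
$$

Lemma 2 provides an even kernel $K$ of integral $1$ such that

$$
|K(w)|\le ce^{-5|w|/2},\qquad \gamma*K-K=\tfrac12\Delta\gamma,
$$

where $\gamma$ is the standard normal density. Define

$$
f(x)=\int K(w)\,\psi(x+\sqrt h\,w)\,dw,\qquad F=f-\frac h2\Delta\psi .
$$

Since $2<5/2$, the growth bound on $W$ at $t=0$ justifies this integral, differentiation under it, and the uses of Fubini's theorem and integration by parts below.

For any point $y$ and a standard normal vector $\xi$,

$$
\mathbb Ef(y+\sqrt h\,\xi)-f(y)=\frac12\int\Delta\gamma(w)\,\psi(y+\sqrt h\,w)\,dw=\frac h2\,\mathbb E\,\Delta\psi(y+\sqrt h\,\xi).
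$$

The first equality is the identity for $K$, and the second is integration by parts. Hence the Gaussian step is exact:

$$
\mathbb EF(y+\sqrt h\,\xi)=f(y). \tag{7}
$$

The bounds on $W$ and $K$, together with (4), give

$$
\big(|F|+|\nabla F|+\|\mathcal D^2f\|\big)(\theta_t+\sqrt h\,z)\le cY_te^{2|z|}, \tag{8}
$$

$$
|\nabla f(\theta_t)-\nabla\psi(\theta_t)|\le chY_t\int|K(w)|\,|w|^2e^{2|w|}\,dw\le chY_t. \tag{9}
$$

For (9), we expand $\nabla\psi(\theta_t+\sqrt h\,w)$ to first order about $\theta_t$ and use $\int K=1$ and $\int wK(w)\,dw=0$. Both estimates involve at most three derivatives of $\psi$.

We can now compute one step of the sampler:

$$
\begin{aligned}
\mathbb E_tF(\theta_{t+1})-F(\theta_t)
&=\mathbb E_tf(\theta_t+hG_t)-f(\theta_t)+\frac h2\Delta\psi(\theta_t)\\
&=h\,b(\theta_t)\cdot\nabla f(\theta_t)+\frac h2\Delta\psi(\theta_t)+O(h^2B^2Y_t)\\
&=h\big(\phi(\theta_t)-\bar\phi\big)+R_t,\qquad |R_t|\le ch^2B^2Y_t .
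\end{aligned} \tag{10}
$$

The first line is (7) at $y=\theta_t+hG_t$. The second is Taylor's formula with (5) and (8). The third uses (9), $B\ge1$ and the Poisson equation.

Let $D_t=F(\theta_{t+1})-\mathbb E_tF(\theta_{t+1})$. Summing (10) over $t<T$ gives

$$
Th\,(\hat\phi-\bar\phi)=F(\theta_T)-F(\theta_0)-\sum_{t<T}D_t-\sum_{t<T}R_t . \tag{11}
$$

By (8), $\|F(\theta_t)\|_2\le cM$ for all $t$. The $D_t$ are martingale differences, hence orthogonal, and

$$
\|D_t\|_2\le\|F(\theta_{t+1})-F(\theta_t)\|_2\le c\sqrt h\,\big\|Y_t(1+|\xi_t|)e^{2|\xi_t|}\big\|_2\le cM\sqrt h .
$$

The first inequality holds because conditional expectation is the best $L^2$ predictor. The second combines the gradient bound in (8) with $|\theta_{t+1}-\theta_t|\le\sqrt h\,(1+|\xi_t|)$. The third uses the independence of $\xi_t$ and $Y_t$.

Taking norms in (11), we obtain

$$
\|\hat\phi-\bar\phi\|_2\le cM\left(\frac1{Th}+\frac1{\sqrt{Th}}+B^2h\right).
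$$

Since $Th\ge1$, squaring proves (6). ∎

## B Proof of Proposition 3

Given the past, the minibatch term in (2) is an average of $n$ independent, identically distributed vectors. Bounding their variance by their second moment gives

$$
\mathbb E|2G_t-2b(\theta_t)|^2\le\frac Nn\sum_{i=1}^N\mathbb E|g_i(\theta_t)-g_i(\alpha^i_t)|^2\le\frac{N^2}n\min\Big\{4\sigma^2,\ L^2\max_i\mathbb E|\theta_t-\alpha_t^i|^2\Big\}.
$$

Fix $i$ and write $\alpha^i_t=\theta_{t-A}$. The age $A$ depends only on the minibatches, so it is independent of the Gaussian draws. Summing the last $A$ steps of (1) and using $|G_j|\le2N\sigma$, we get

$$
\mathbb E|\theta_t-\theta_{t-A}|^2\le8N^2\sigma^2h^2\,\mathbb EA^2+2hd\,\mathbb EA .
$$

It remains to check that $\|A\|_2\le3\tau$. For SVRG-LD, $A<m$. For SAGA-LD, read the sampled indices backwards from step $t-1$, continuing with fictitious draws before step $0$. The position $J$ of the first occurrence of $i$ is geometric, with $\mathbb EJ^2\le2N^2$. Since $A\le1+J/n$, we have $\|A\|_2\le1+\sqrt2N/n\le3\tau$. ∎

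## C Auxiliary Lemmas

The first lemma extends the moment bound in [A1] from the iterates to the points around them. Its proof adapts the change-of-measure argument for Harnack inequalities [1]. When $W$ is constant, the lemma is immediate with $Y_t=W$.

**Lemma 1.** *In the setting of Theorem 2, suppose that $4hB^2\le1$. There are random variables $Y_t\ge0$, determined before step $t$, such that $\|Y_t\|_2\le M$ and $W(\theta_t+\sqrt h\,z)\le6\kappa Y_te^{2|z|}$ for all $z\in\mathbb R^d$.*

*Proof.* Define $Y_t^2=\sum_{k\ge1}e^{-k}\,\mathbb E_t[W(\theta_{t+k})^2]$, so that $\mathbb EY_t^2\le M^2$. Fix the draws before step $t$ and a vector $z$. Put $x=\theta_t+\sqrt h\,z$ and $k=\lfloor2|z|\rfloor+1$, and set

$$
a_j=\frac zk-\sqrt h\,G_j,\qquad Z=\prod_{j=t}^{t+k-1}\exp\Big(a_j\cdot\xi_j-\tfrac12|a_j|^2\Big).
$$

Each $a_j$ is known before $\xi_j$ is drawn, and $|a_j|\le\frac12+\frac12=1$. Integrating one step at a time shows that $\mathbb E_tZ=1$ and $\mathbb E_tZ^2\le e^k$. It also shows that, under the law with density $Z$, the vectors $\xi_j-a_j$ are independent and standard normal. Under that law,

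$$
\theta_{t+k}=x+\sqrt h\sum_{j=t}^{t+k-1}(\xi_j-a_j)
$$

is therefore symmetric about $x$. By (4) and the Cauchy–Schwarz inequality,

$$
W(x)\le2\kappa\,\mathbb E_t[Z\,W(\theta_{t+k})]\le2\kappa\,e^{k/2}\cdot e^{k/2}Y_t\le6\kappa Y_te^{2|z|}.\qquad ∎
$$

The second lemma builds the kernel from $q/(e^q-1)$, the generating function behind the Euler–Maclaurin formula. Correcting for discretization by a modification that depends on $h$ is the idea of weak backward error analysis [5]. A different corrector is used in [12] to obtain first-order bias for strongly log-concave targets without higher smoothness.

**Lemma 2.** *There is a real, even function $K$ on $\mathbb R^d$ such that $\int K=1$, $|K(w)|\le ce^{-5|w|/2}$ and $\gamma*K-K=\frac12\Delta\gamma$.*

*Proof.* Let $q=\frac12\sum_j\omega_j^2$, and define

$$
K(w)=(2\pi)^{-d}\int_{\mathbb R^d}e^{i\omega\cdot w}\,\widehat K(\omega)\,d\omega,\qquad\widehat K(\omega)=\frac q{e^q-1},
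$$

with the value $1$ at the removable singularity $q=0$.

For complex $\omega=u+iv$, we have $q=\frac12(|u|^2-|v|^2)+i\,u\cdot v$. A pole requires $q\in2\pi i\mathbb Z\setminus\{0\}$, which forces $|u|=|v|$ and then $|v|^2\ge|u\cdot v|\ge2\pi>(5/2)^2$. So $\widehat K$ is holomorphic on a neighbourhood of the tube $|v|\le5/2$, and it is $O(e^{-|u|^2/4})$ on that tube. For $w\neq0$, shifting the contour to $v=\frac52w/|w|$ gives the bound on $|K(w)|$.

On $\mathbb R^d$, the function $\widehat K$ is real and even, with $\widehat K(0)=1$. Hence $K$ is real and even, with integral $1$. Finally, the Fourier transform of the claimed identity is $(e^{-q}-1)\widehat K=-qe^{-q}$, which holds by the definition of $\widehat K$. ∎
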